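\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Decode-and-Forward or Compress-and-Forward Is Optimal for Random Gaussian Tree Codes over the Full-Duplex Relay Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the full-duplex Gaussian relay channel when the source uses a random block Markov code that is oblivious to the relaying strategy. Such a code is known to support both Decode-and-Forward (DF) and Compress-and-Forward (CF). We ask whether it supports anything better when the relay may use any strictly causal mapping designed for the realized codebook. The answer is negative for Gaussian tree codes, that is, block Markov codes whose codewords are drawn independently for each message history. At any rate above the larger of the Gaussian DF and CF rates, and with sufficiently many blocks, the probability of correct decoding vanishes for almost all codebooks, uniformly over all relays and decoders. The same converse holds for a single i.i.d.\ Gaussian codebook. A matching lower bound determines the common-message rate of tree codes over any finite family of Gaussian relay channels. These results concern random codebooks, and they are not upper bounds on capacity.
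\end{abstract}

\section{Introduction}
The two basic ways of operating a relay, \emph{Decode-and-Forward} (DF) and \emph{Compress-and-Forward} (CF), go back to Cover and El Gamal \cite{CEG}. Which one is better depends on the position of the relay \cite{KGG}, and in a wireless network the source often does not know this position. Source codes that tolerate such ignorance were studied by Katz and Shamai \cite{KS}. Behboodi and Piantanida \cite{BP} showed that the random block Markov code designed for DF also attains the CF rate, so that the choice between the two can be left to the relay. This observation underlies their later work on simultaneous relay channels and selective coding \cite{BP2,BP3}.

It is natural to ask whether the same code admits a third and better strategy. A relay that cannot decode still knows the codebook. It can list the codewords compatible with its observation, and it can shape its signal to separate them at the destination. CF makes no use of this knowledge.

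Earlier converses do not settle the question. Optimality results for compression \cite{SSSK,SES,AZCS} assume out-of-band relays that do \emph{not know} the codebook. Wu and Xie \cite{WX} asked whether knowledge of a random codebook helps a relay that cannot decode, and proved that it does not reduce the rate of \emph{lossless} compression. The comparisons in \cite{RW,LGY} concern particular superpositions of DF and CF. The strengthened cut-set bound of El Gamal, Gohari and Nair \cite{EGN} holds for all codes, but in general it leaves a gap to the DF and CF rates.

In this paper we show that there is no third strategy for the Gaussian channel of \cite{BP}, provided that the block Markov codewords are drawn independently for each message history and the number of blocks is large. The relay knows the codebook, transmits in the same band as the source, and may process its observations symbol by symbol in an arbitrary way.

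The difficulty is that there are too many relay mappings for a union bound over the codebook. Moreover, the two transmitted signals add at the destination, so the relay influences the set of likely outputs in a complicated way. We cover this set by balls. A Fisher information estimate shows that, once the noisy relay signal is given, the number of balls that matter has exponent at most the CF rate. Tests built from so few balls cannot distinguish the codebook from an i.i.d.\ Gaussian input.

Section II gives the definitions and main results, and Section III contains the proofs. Section IV applies the results to the Gaussian broadcast relay channel (BRC).

\section{Problem Definitions and Main Results}

\subsection{Problem Definition}
After normalization, a branch of the Gaussian BRC of \cite{BP} is
\begin{equation}
Z_t=\sqrt u\,X_t+\tilde N_t,\qquad Y_t=\sqrt s\,X_t+F_t+N_t. \label{eq:ch}
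\end{equation}
The noises are independent and standard Gaussian, and the source input $X$ has unit power. The relay observes $Z$ and sends $F_t=f_t(Z^{t-1})$. For every observed sequence, $\sum_tF_t^2$ is at most $r$ times the length of the transmission. The triple $\theta=(u,s,r)\in(0,\infty)^3$ is known to the relay and the destination. Logarithms are natural and $C(x)=\frac12\log(1+x)$. The Gaussian DF and CF rates \cite{KGG,EK} are
\begin{align*}
R_{DF}&=\max_{0\le\beta\le1}\min\Big\{C(\beta u),\,C\big(s+r+2\sqrt{(1-\beta)sr}\big)\Big\},\\
R_{CF}&=C\Big(s+\frac{ur}{1+s+u+r}\Big),
\end{align*}
and we write $R^\star(\theta)=\max\{R_{DF},R_{CF}\}$.

\begin{definition}[Tree code]
Fix a span $m\ge0$, nonnegative weights $\beta_0,\dots,\beta_m$ that sum to one, and an integer $B$. Put $D=m+1$ and $L=B+D$. The messages $w_1,\dots,w_B$ are independent and uniform on $M=\lceil e^{nR}\rceil$ values. They are sent in $L$ blocks of length $n$, and block $b$ carries
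\[
x_b=\sum_{i=0}^m\sqrt{\beta_i}\;g_{b,i}(w^{b-i}).
\]
Here $w^j=(w_1,\dots,w_{\min\{j,B\}})$, which is empty for $j\le0$. The codebook $\mc C$ consists of all the vectors $g_{b,i}(\cdot)$, drawn independently from $\mc N(0,I_n)$.
\end{definition}

The overall rate $RB/L$ tends to $R$ as $B$ grows. For $m=1$ this is the Gaussian common-message code of \cite{BP}, with one change: the codewords are indexed by the whole message history, and not only by the latest two messages.

\begin{definition}[Best probability of correct decoding]
Let $P^\star(\mc C,\theta)$ be the supremum, over all relay functions and all decoders, of the probability that the destination recovers all the messages. The relay functions and the decoder may depend on $\mc C$ and $\theta$ in any way.
\end{definition}

\subsection{Coding Theorem for Random Tree Codes}

\begin{theorem}[upper bound]\label{thm:up}
Fix $\theta$, $m$, the weights and $R>R^\star(\theta)$. For every sufficiently large fixed $B$, we have $P^\star(\mc C,\theta)\to0$ in probability as $n\to\infty$.
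\end{theorem}

\begin{theorem}[lower bound]\label{thm:low}
Let $\Theta$ be a finite set of channels and let $R<\min_{\theta\in\Theta}R^\star(\theta)$. For every sufficiently large $m$, with equal weights and any $B$, we have $P^\star(\mc C,\theta)\to1$ in probability for all $\theta\in\Theta$.
\end{theorem}

\begin{corollary}[common information]\label{cor:common}
Over the simultaneous relay channel with a finite set of states $\Theta$, the supremum of the rates that random tree codes support with an arbitrarily large number of blocks is $\min_{\theta\in\Theta}R^\star(\theta)$.
\end{corollary}

\begin{corollary}[i.i.d.\ codebook]\label{cor:iid}
Let $\mc C$ consist of $\lceil e^{nR}\rceil$ independent $\mc N(0,I_n)$ codewords, one of which is sent in $n$ channel uses. Then $P^\star(\mc C,\theta)\to0$ in probability if $R>R^\star(\theta)$, and $P^\star(\mc C,\theta)\to1$ in probability if $R<R_{CF}$. In particular the threshold is $R_{CF}$ whenever $R_{CF}\ge R_{DF}$.
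\end{corollary}

\begin{remark}
The relay is chosen after the codebook has been drawn, so it is not enough to average over the ensemble for a fixed relay. The main content of Theorem \ref{thm:up} is the case $R>C(u)$, where it says that knowledge of the codebook does not raise the rate above $R_{CF}$. Corollary \ref{cor:common} is immediate from the two theorems.
\end{remark}

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:up}}
Let $h_0=\frac12\log2\pi e$, and let $\phi$ be the standard Gaussian density in any dimension. A ball of squared radius $\sigma d$ in $\RR^d$ has volume at most $e^{dh_0}\sigma^{d/2}$. Subscripts such as $\le b$, $>b$ and $(k,b]$ select blocks, whereas $t$ indexes symbols.

The positive constants $c,K$ may change from line to line. They and the $o(n)$ terms depend only on the fixed parameters, and never on the relay. An event is \emph{negligible} if its probability is at most $e^{-cn}$ for large $n$. We may assume that the relay and the decoder are deterministic.

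\medskip
\noindent\textit{Part 1: Rates up to $C(u)$.}
Suppose first that $R<C(u)$. Put $n'=Ln$ and take $B$ so large that $RB/L>R_{DF}$. For almost all codebooks the messages can be decoded from $Z$ with vanishing error, by \eqref{eq:window} below. It therefore suffices to bound the probability that this decoder and the destination are both correct.

For almost all codebooks, $|X|^2=n'+o(n)$ with probability tending to one. Let $\varrho$ be the point of a $1/n$-grid of $[-1,1]$ nearest to $\langle X,F\rangle/(n'\sqrt r)$. By causality, the inner product of either noise with $X$ or with $F$ is a martingale of variance $O(n)$. Hence, with probability tending to one, both noises have squared norm $n'+o(n)$ and
\begin{align*}
|Z-\varrho\sqrt{u/r}\,f(Z)|^2&\le n'\big(1+u(1-\varrho^2)\big)+o(n),\\
|Y|^2&\le n'\big(1+s+r+2\varrho\sqrt{sr}\big)+o(n).
\end{align*}
The map $z\mapsto z-\varrho\sqrt{u/r}f(z)$ is triangular with unit diagonal, so it preserves volume. Thus for each grid value $\varrho$, one of these two inequalities confines its output to a set of volume at most $e^{n'(h_0+R_{DF})+o(n)}$.

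Given the messages, and on the event that the noises have typical norms, each output has density at most $e^{-n'h_0+o(n)}$. Decoding regions are disjoint. So each grid value contributes at most $M^{-B}e^{n'R_{DF}+o(n)}$, and the sum tends to zero.

If $R=C(u)$, restrict each message to a random subset whose rate lies in $(R^\star,R)$. The subcode is again a random tree code. The success probability of the full code is the average of those of its subcodes, so it also vanishes.

From now on $R>C(u)$. Define $a>0$ by $e^{-2a}=(1+s+u)/(1+s+u+r)$, so that
\begin{equation}
R_{CF}=C\big(s+u(1-e^{-2a})\big)=C(s+r)-a. \label{eq:a}
\end{equation}
Fix $\gamma$ with $\max\{C(u),R_{CF}\}<\gamma<R$.

\medskip
\noindent\textit{Part 2: A counting property of the codebook.}
For $0\le j\le B$, \emph{layer} $j$ consists of the codebook vectors that are indexed by $w^j$ and by no shorter history. Layers $0,\dots,j$ contribute only to blocks $\le j+D$.

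Let $U_j$ be their contribution to $X$ when $w^j$ is uniform. Let $\bar U_j$ be the same with the vectors of layer $j$ replaced by fresh Gaussian vectors. Let $E_j$ be the contribution of the later layers, all replaced by fresh Gaussian vectors. We write $P_j$ for the law of $U_j+E_j$ given $\mc C$. Then $P_B$ is the true input law and $P_{j-1}$ is the law of $\bar U_j+E_j$. Under $P_j$, the vector $X_{>j+D}$ is standard Gaussian and independent of the other blocks.

A \emph{simple set} is an intersection of at most $L$ sets, each of which requires the restriction of $x$ to certain blocks to lie in a closed ball. A \emph{test of size $\nu$} is specified by $\nu$ simple sets, divided into two groups, and by a threshold. It consists of the points that lie in at least the threshold number of sets of the first group and in no set of the second. Translates of tests are tests.

\begin{lemma}\label{lem:count}
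With probability tending to one, the codebook satisfies
\begin{equation}
\Pr\{U_j\in\mc T\}\le4\Pr\{\bar U_j\in\mc T\}+\nu n^3M^{-j} \label{eq:count}
\end{equation}
for all $1\le j\le B$, all $\nu\ge1$ and all tests $\mc T$ of size $\nu$.
\end{lemma}

\begin{IEEEproof}
We use the symmetrization argument of \cite{VC}. The same theory was applied to single typical sets in \cite{WX}. Condition on the layers before $j$. The $M^j$ values of $U_j$ are then independent, and the number $\Sigma$ of them in $\mc T$ has mean $M^j\Pr\{\bar U_j\in\mc T\}$.

Let $\Sigma'$ be the count for an independent copy of layer $j$. By Markov's inequality, $\Sigma'\le2\E\Sigma$ with probability at least $1/2$. So the probability that some test of size $\nu$ violates \eqref{eq:count} is at most twice the probability that some such test has $\Sigma>2\Sigma'+\nu n^3$.

Balls have VC dimension at most $Ln+1$. By Sauer's lemma, tests of size $\nu$ cut out at most $e^{K\nu n^2}$ subsets of the $2M^j$ points. Swap each point with its copy with probability $1/2$. If a test separates $\mu$ of the pairs, then $\Sigma>2\Sigma'+\nu n^3$ forces a binomial $(\mu,\frac12)$ variable to exceed its mean by $\mu/6+\nu n^3/3$. By Hoeffding's inequality this has probability at most $e^{-4\nu n^3/9}$. A union bound over subsets, $\nu$ and $j$ completes the proof.
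\end{IEEEproof}

Put $\delta=n^{-1/4}$. Let $\mc Z$ be the set of $z$ with $|z_b|^2\le n(1+u)(1+\delta)$ in every block. Let $\mc G$ be the event that $Z\in\mc Z$, that $|N|^2\le2Ln$, and that $\big||\tilde N_b|^2-n\big|\le\delta n$ in every block. This event does not involve the relay, and on average over the ensemble $X$ is standard Gaussian. So almost all codebooks satisfy both \eqref{eq:count} and $\Pr(\mc G^c)=o(1)$. We fix such a codebook, and then any relay $f$ and any decoder.

\medskip
\noindent\textit{Part 3: Cells of relay observations.}
Let $V=F+N$, so that $Y=\sqrt sX+V$. The \emph{reference model} $\PP$ is the channel \eqref{eq:ch} with the same relay $f$ but with a standard Gaussian input $X$. In this model, for $0\le b<L$, let $p_b$ be the conditional density of $V_{>b}$ given $(X_{>b},Z_{\le b})$. Let $q_b$ be the conditional density of $Y_{>b}$ given $Z_{\le b}$. Put $p_L=1$. With the densities evaluated at the random variables themselves, define
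\[
H_b(z)=\big\lceil\E[-\log p_b\mid Z=z]\big\rceil,\qquad G_b(z)=\big\lceil\E[-\log q_b\mid Z=z]\big\rceil .
\]
Given $(X,Z)$, both $V$ and $Y$ are Gaussian with identity covariance. Cross-entropy is at least entropy, so $H_b,G_b\ge(L-b)nh_0$. Jensen's inequality gives $-\log p_b\le K(n+|V|^2)$ and $-\log q_b\le K(n+|Y|^2)$, so $H_b,G_b\le Kn$ on $\mc Z$.

Hence $\mc Z$ splits into polynomially many \emph{cells} on which all the $H_b$ and $G_b$ are constant. It suffices to show, for each cell $\mc A$, that correct decoding together with $\mc G$ and $Z\in\mc A$ is negligible.

\begin{lemma}\label{lem:k}
If $B$ is large enough, each cell has an index $k$ with $D\le k\le B$ and
\begin{equation}
\min\{k+1,L-k\}\,(R-\gamma)>DR \label{eq:k}
\end{equation}
for which one of the following holds:
\begin{enumerate}
\item[(I)] $H_k-H_b\le(b-k)n(h_0+a)$ for all $k<b\le L$;
\item[(II)] $H_k\ge(L-k)n(h_0+a)-kna$ and $C\big(s+\frac{rL}{L-k}\big)-a+\frac{ka}{L-k}<\gamma$.
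\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Fix an integer $k_0$ with $k_0(R-\gamma)>DR$, so that $k_0>D$. Take $B$ so large that $L\ge2k_0$ and the second inequality of (II) holds at $k=k_0$. This is possible by \eqref{eq:a}.

Let $k^*$ minimize $\Delta_b=H_b-(L-b)n(h_0+a)$ over $k_0\le b\le L$. If $k^*\le L-k_0$, then (I) holds with $k=k^*$. Otherwise $\Delta_{k_0}\ge\Delta_{k^*}\ge-(L-k^*)na\ge-k_0na$, and (II) holds with $k=k_0$.
\end{IEEEproof}

\medskip
\noindent\textit{Part 4: Covering the output in the reference model.}
Fix a cell $\mc A$, its index $k$ and a value $\zeta$ of $Z_{\le k}$. In this part $\PP$ is conditioned on $Z_{\le k}=\zeta$, and all vectors are restricted to the blocks after $k$. All bounds are uniform in $\mc A$ and $\zeta$. Put
\[
d=(L-k)n,\quad d_b=(b-k)n,\quad \mc A_\zeta=\{z:(\zeta,z)\in\mc A\},\quad\Omega_b=(V,X_{>b}),
\]
and write $p,q,H,G$ for $p_k,q_k,H_k,G_k$. For a finite list $\mc P$ of points, $\mc P^\rho$ denotes the union of the closed balls of radius $\rho$ around them.

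\begin{lemma}\label{lem:cover}
For large $n$ there are $\lambda\in[e^{-Kn},e^{Kn}]$, a radius $\rho$, a finite list $\mc P$ in $\RR^d$ and nested sublists $\mc P_{k+1}(\Omega_{k+1})\subset\dots\subset\mc P_L(\Omega_L)\subset\mc P$ such that
\begin{enumerate}
\item[(a)] $\lambda\,\mathrm{vol}(\mc P^\rho)\le e^{d\gamma}$;
\item[(b)] $\lambda\int\E\big(|\mc P_b(v,X_{>b})|-1\big)^+dv\le e^{d_b\gamma}$ for $k<b\le L$, where $X_{>b}$ is standard Gaussian;
\item[(c)] $\PP\big\{Z\in\mc A_\zeta,\text{ and }p>\lambda e^{-cn}\text{ or }Y\notin\mc P_{k+1}(\Omega_{k+1})^\rho\big\}\le e^{-cn}$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
We use two classical facts. First, a smooth function $\Psi$ of a standard Gaussian vector $\Gamma$ satisfies $\E e^{\Psi-\E\Psi}\le\E e^{\pi^2|\nabla\Psi|^2/8}$ \cite{Pis}. Call $\Psi$ \emph{regular} if $\Gamma$ has dimension $O(n)$ and $|\nabla\Psi|\le K(\sqrt n+|\Gamma|)$. For such $\Psi$ it follows that $\log\E e^{\eta(\Psi-\E\Psi)}\le K\eta^2n$ for $|\eta|\le1/K$. Thus deviations of size $\varepsilon n$ are negligible for each fixed $\varepsilon>0$. By the variational formula for divergence, passing to a law at divergence $o(n)$ changes the mean of $\Psi$ by $o(n)$.

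Second, let $T\in\RR^l$ have a smooth conditional density given $O$, and let $J$ be the mean squared norm of the gradient of its logarithm (the \emph{score}). Stam's inequality \cite{Stam} and Jensen's inequality give
\begin{equation}
h(T\mid O)\ge lh_0-\tfrac l2\log(J/l). \label{eq:stam}
\end{equation}
Bounding information in this way is an idea of Efroimovich \cite{Efr}.

Quadratic forms of bounded operator norm are regular. Given $Z=z\in\mc A_\zeta$, the pair $(X,N)$ is Gaussian, and we claim that $\log p_b$ and $\log q$ are regular functions of it. Put $A=|v|+\sqrt{rLn}$.
\begin{itemize}
\item The gradient of $\log p_b$ in $v$ is minus a posterior mean of $N$, so its norm is at most $A$.
\item Its gradient in $x$ is $\sqrt u$ times a posterior mean of $\tilde N$. This posterior has density at most $e^{A^2/2}$ with respect to the Gaussian prior. Its divergence is then at most $A^2/2$, so its mean has norm at most $A$.
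\item With $S=\sqrt sX+F$, we have $|\nabla\log q(y)|^2\le\E[|y-S|^2\mid Y=y]\le\E|y-S|^2\le K(n+|y|^2)$. The middle step holds because the posterior reweights $S$ by a decreasing function of $|y-S|$.
\end{itemize}
In particular, for each $\varepsilon>0$,
\begin{equation}
\big\{Z\in\mc A_\zeta,\ |\log p+H|+|\log q+G|>\varepsilon n\big\}\text{ is negligible.} \label{eq:conc}
\end{equation}

\emph{Case (II).} Take all the lists equal to $\{0\}$, and put $\lambda=e^{-H+2\varepsilon n}$ and $\rho^2=d(1+s)+rLn+\varepsilon n$. For small $\varepsilon$, (II) gives (a), and (b) is trivial. The martingale $\langle\sqrt sX+N,F\rangle$ has conditionally Gaussian increments of total variance at most $(1+s)rLn$. Hence $|Y|>\rho$ is negligible, and \eqref{eq:conc} gives (c).

\emph{Case (I).} Fix $\gamma_1\in(R_{CF},\gamma)$. Let $\pi$ be the law of $S$. Extend $\PP$ by a variable $S'$ which, given everything else, has the posterior law $\phi(Y-\sigma)\pi(d\sigma)/q(Y)$. Then $Y-S'$ is standard Gaussian. Steps 2 and 3 argue by contradiction along a sequence of lengths, relays, cells and values of $\zeta$. This is what makes their conclusions uniform.

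\emph{Step 1: The relay observation remains uncertain.} Let $Q$ be a law with $D(Q\|\PP)=o(n)$ and $Q\{Z\in\mc A_\zeta\}=1$. Under $Q$, the squared norms of $X$, $\tilde N$, $N$ and $Y-S'$, and the inner products among the first three, keep their means up to $o(n)$, on any set of blocks. Conditioning on $Z$ shows also that $\E_Q[-\log p_b]=H_b+o(n)$ and $\E_Q[-\log q]=G+o(n)$.

Under $\PP$, the density of $Z_{(k,b]}$ given $(X,V)$ is $\phi(\tilde N_{(k,b]})\,\phi(N_{(k,b]})\,p_b/p$. Entropy and cross-entropy differ by at most $D(Q\|\PP)$, so (I) gives
\[
h_Q(Z_{(k,b]}\mid X,V)\ge2d_bh_0+H_b-H-o(n)\ge d_b(h_0-a)-o(n).
\]
Let $e_t=\E_Q\mathrm{Var}_Q(Z_t\mid X,V,Z^{t-1})$. The chain rule, the maximum entropy bound and Jensen's inequality yield
\begin{equation}
\sum_{t\text{ in blocks }(k,b]}e_t\ \ge\ d_be^{-2a}-o(n). \label{eq:et}
\end{equation}
Conditioning on past relay observations and future outputs is also the device used in \cite{EGN}.

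\emph{Step 2: If $\PP\{Z\in\mc A_\zeta\}>e^{-cn}$, for a suitable $c$, then $G-H\le d\gamma_1$.} Otherwise there is a sequence with $\PP\{Z\in\mc A_\zeta\}=e^{-o(n)}$ and $G-H>d\gamma_1$. Let $Q=\PP(\,\cdot\mid Z\in\mc A_\zeta)$. Its density of $(X,Y)$ is proportional to
\[
\phi(x)\int_{\mc A_\zeta}\phi(z-\sqrt ux)\,\phi\big(y-\sqrt sx-f(\zeta,z)\big)\,dz .
\]
So the score of $X$ given $Y$ is $\E_Q[\Xi\mid X,V]$, where $\Xi=-X+\sqrt u\tilde N+\sqrt sN$.

By causality, $X_t$ and $N_t$ are functions of $(X,V,Z^{t-1})$. Conditioning further on $Z^{t-1}$ shows that coordinate $t$ of the score has mean square at most $\E_Q\Xi_t^2-ue_t$. By \eqref{eq:et} and \eqref{eq:a}, the sum over $t$ is at most
\[
d(1+s+u-ue^{-2a})+o(n)=de^{2R_{CF}}+o(n).
\]
Since $h_Q(X)\le dh_0+o(n)$, inequality \eqref{eq:stam} gives $I_Q(X;Y)\le dR_{CF}+o(n)$. But $I_Q(X;Y)=h_Q(Y)-h_Q(V|X)=G-H+o(n)$, a contradiction.

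\emph{Step 3: Few centers matter for a given $\Omega_b$.} For $\omega=(v,x_{>b})$ and $y=\sqrt sx+v$, put
\[
\kappa_b(\omega|\sigma)=\int\phi(x_{(k,b]})\,p(v|x)\,\frac{\phi(y-\sigma)}{q(y)}\,dx_{(k,b]} .
\]
This is the density of $\Omega_b$ given $S'=\sigma$, with respect to $dv\,\phi(x_{>b})dx_{>b}$. Call $\sigma$ \emph{$b$-remote} from $\omega$ if
\[
\kappa_b(\omega|\sigma)<\eta_b:=\exp(G-H-dh_0-d_b\gamma_1).
\]
We claim that the event that $Z\in\mc A_\zeta$ and $S'$ is $b$-remote from $\Omega_b$ is negligible.

Suppose instead that it has probability $e^{-o(n)}$. This remains true if we also require $|S'|,|\Omega_b|\le K\sqrt n$, for large $K$. Let $\mc B(\omega)$ be the set of $b$-remote $\sigma$ with $|\sigma|\le K\sqrt n$, and put
\[
q^\omega(y)=\int_{\mc B(\omega)}\phi(y-\sigma)\,\pi(d\sigma),\qquad\chi=\frac{q^{\Omega_b}(Y)}{q(Y)} .
\]
Thus $\chi$ is the conditional probability of $S'\in\mc B(\Omega_b)$ given $(X,Z,N)$. There is a set $\mc A'$ of pairs $(z,\omega)$, with $z\in\mc A_\zeta$ and $|\omega|\le K\sqrt n$, that has probability $e^{-o(n)}$ and on which $\E[\chi\mid z,\omega]\ge e^{-o(n)}$.

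Given such a pair, $X_{(k,b]}$ is Gaussian with covariance $I/(1+u)$. The function $\log\chi$ is regular, because $\mc B(\omega)$ is bounded. Also $\chi\le1$, so $\chi\ge e^{-o(n)}$ with conditional probability $e^{-o(n)}$. Concentration then forces $\E[\log\chi\mid z,\omega]\ge-o(n)$. Therefore the law $Q$ defined by
\[
\frac{dQ}{d\PP}=\frac{\one\{(Z,\Omega_b)\in\mc A',\ S'\in\mc B(\Omega_b)\}}{\PP(\mc A')\,\chi}
\]
has $D(Q\|\PP)=o(n)$, and Step 1 applies to it.

Under $Q$, the density of $X_{(k,b]}$ given $(\Omega_b,S')=(\omega,\sigma)$ is proportional to
\[
\phi(x)\,\frac{\phi(y-\sigma)}{q^\omega(y)}\int_{z:(z,\omega)\in\mc A'}\phi(z-\sqrt ux)\,\phi\big(v-f(\zeta,z)\big)\,dz .
\]
Its score is the restriction to the blocks $(k,b]$ of
\[
\E_Q[-X+\sqrt u\tilde N\mid X,V]+\sqrt s\,\big(S'-\E_Q[S'\mid X,V]\big).
\]
The two terms are orthogonal. As in Step 2, the first has mean square at most $d_b(1+u-ue^{-2a})+o(n)$. The second has mean square at most $s\E_Q|(Y-S')_{(k,b]}|^2=sd_b+o(n)$. By \eqref{eq:stam},
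\[
h_Q(X_{(k,b]}\mid\Omega_b,S')\ge d_b(h_0-R_{CF})-o(n).
\]
On the other hand, this entropy is at most the cross-entropy with the corresponding density under $\PP$, which is $\phi(X_{(k,b]})\,p\,\phi(Y-S')/(q\kappa_b)$. That cross-entropy equals
\[
d_bh_0+H+dh_0-G+\E_Q\log\kappa_b+o(n)\le d_b(h_0-\gamma_1)+o(n).
\]
Since $\gamma_1>R_{CF}$, this is a contradiction, and the claim follows.

\emph{Step 4: The cover.} If $\PP\{Z\in\mc A_\zeta\}\le e^{-cn}$, take empty lists and $\lambda=1$. Otherwise put $\varepsilon=(\gamma-\gamma_1)/5$, $\lambda=e^{-H+2\varepsilon n}$ and $\rho^2=d+\varepsilon n$. Let $\mc P$ consist of
\[
|\mc P|=\lceil e^{G-dh_0+2\varepsilon n}\rceil\le2e^{G-dh_0+2\varepsilon n}
\]
independent samples from $\pi$. Let $\mc P_b(\Omega_b)$ retain the samples that are not $b'$-remote from $\Omega_{b'}$ for any $b'\ge b$. This is well defined because $\Omega_b$ determines $\Omega_{b'}$, and the sublists are nested.

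By Step 2, $\lambda\,\mathrm{vol}(\mc P^\rho)\le2e^{d\gamma_1+9\varepsilon n/2}$, which gives (a). Since $\kappa_b(\cdot|\sigma)$ is a probability density, the set of $\omega$ from which $\sigma$ is not $b$-remote has measure at most $1/\eta_b$. Hence the left side of (b) is at most $\lambda|\mc P|/\eta_b\le2e^{d_b\gamma_1+4\varepsilon n}$, which gives (b).

Call $\sigma$ \emph{good} for $(X,V)$ if it is not $b$-remote from $\Omega_b$ for any $b$, and $\big||Y-\sigma|^2-d\big|\le\varepsilon n$. By Step 3, Markov's inequality and \eqref{eq:conc}, outside a negligible part of $\{Z\in\mc A_\zeta\}$ we have
\[
\PP\{S'\text{ is good}\mid X,V\}\ge\tfrac12,\qquad q\ge e^{-G-\varepsilon n},\qquad p\le\lambda e^{-\varepsilon n}.
\]
A good $\sigma$ has $\phi(Y-\sigma)\le e^{-dh_0+\varepsilon n/2}$. So the good points have $\pi$-measure at least $\frac12e^{dh_0-G-3\varepsilon n/2}$, and $\mc P$ misses them with probability at most $\exp(-\frac12e^{\varepsilon n/2})$. Thus (c) holds on average over $\mc P$, and hence for some $\mc P$.
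\end{IEEEproof}

\medskip
\noindent\textit{Part 5: Return to the codebook.}
Write $x\sim z$ if $|z_b-\sqrt ux_b|^2\le(1+\delta)n$ in each block concerned. Such a ball of values of $z_b$ has volume at most $e^{nh_0+o(n)}$, and the density of $Z_b$ is at least $e^{-nh_0-o(n)}$ on it. For $v\in\RR^d$ and $x\in\RR^{Ln}$ define
\[
\Lambda(v,x)=\one\{x_{\le k}\sim\zeta\}\,e^{-dh_0}\int_{z\in\mc A_\zeta:\ x_{>k}\sim z}\phi\big(v-f_{>k}(\zeta,z)\big)\,dz .
\]
Given $X=x$, the density of $(Z_{\le k},V_{>k})$ at $(\zeta,v)$, on the event $\mc G\cap\{Z\in\mc A\}$, is at most
\begin{equation}
e^{-knh_0+o(n)}\Lambda(v,x)\,\one\{|v|\le K\sqrt n\}. \label{eq:dens}
\end{equation}
Put
\[
\psi(\zeta)=e^{-knC(u)}+\sum_{j=k-D}^BP_j\{X_{\le k}\sim\zeta\}.
\]
The integral of $e^{-knh_0}\psi$ over the values of $\zeta$ allowed by $\mc Z$ is at most $e^{o(n)}$. It therefore suffices to fix $\zeta$, omit the factor $e^{-knh_0+o(n)}$ in \eqref{eq:dens}, and show that correct decoding has mass at most $e^{-cn}\psi(\zeta)$. We use the objects supplied by Lemma \ref{lem:cover} for this $\zeta$.

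\emph{Covered outputs.} Consider the part where $\Lambda<\lambda$ and $Y_{>k}\in\mc P^\rho$. Given $w^k$ and $\zeta$, the vector $Y_{\le k}$ is independent of the later messages and outputs. Fix $w^k$ and $Y_{\le k}$. At each value of $Y_{>k}$, the decoder is correct for at most one of the $M^{B-k}$ continuations of $w^k$. By (a) and \eqref{eq:k}, this part has mass at most
\[
\psi\,\lambda\,\mathrm{vol}(\mc P^\rho)\,M^{-(B-k)}\le\psi\,e^{-n[(L-k)(R-\gamma)-DR]}\le e^{-cn}\psi .
\]

\emph{Remaining outputs.} Here we drop the requirement of correct decoding. The part where $\Lambda<e^{-K'n}$ has mass at most $e^{-n}\psi$ for a large constant $K'$, because $|v|\le K\sqrt n$. Since $\Lambda\le e^{o(n)}$, the rest splits into $O(n)$ levels $\ell\le\Lambda<2\ell$, where $\ell/\lambda$ is an integer power of two.

Fix a level. If $\ell\ge\lambda$, replace all the sublists $\mc P_b$ by empty lists. Let $\mu_j$ be the product of $P_j$ and Lebesgue measure in $v$, and put
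\[
\mc U_b=\big\{(x,v):\sqrt sx_{>k}+v\notin\mc P_b(v,x_{>b})^\rho\big\}.
\]
Then $\mc U_L\subset\dots\subset\mc U_{k+1}$, and the level has mass at most $2\ell\,\mu_B\{\Lambda\ge\ell,\ \mc U_L\}$. We claim that for $k-D<j\le B$, $b=j+D$ and $0<\ell'\le\ell$,
\begin{equation}
\ell'\mu_j\{\Lambda\ge\ell',\ \mc U_b\}\le8\ell'\mu_{j-1}\{\Lambda\ge\ell'/8,\ \mc U_b\}+e^{-cn}\psi . \label{eq:step}
\end{equation}

To prove it, we replace the integral $\Lambda$ by a random sample, as in channel resolvability \cite{HV}. Fix $v$ and $E_j$. This fixes $x_{>b}$ and the list $\mc P_b$. Let $\Pi$ be a Poisson process of points $z_{(k,b]}$ with intensity
\[
\frac{2n^2}{\ell'}\,e^{-dh_0}\int\one\{z\in\mc A_\zeta,\ x_{>b}\sim z_{>b}\}\,\phi\big(v-f_{>k}(\zeta,z)\big)\,dz_{>b}.
\]
The number $\xi(x)$ of its points with $x_{\le b}\sim(\zeta,z_{(k,b]})$ is Poisson with mean $2n^2\Lambda/\ell'$. If $\Lambda\ge\ell'$, then $\Pr\{\xi\ge n^2\}\ge1/2$. If $\Lambda<\ell'/8$, the Poisson tail bound gives
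\[
\Pr\{\xi\ge n^2\}\le(2e\Lambda/\ell')^{n^2}\le(e/4)^{n^2}\,8\Lambda/\ell' .
\]

The set $\{x:\xi(x)\ge n^2,\ \sqrt sx_{>k}+v\notin\mc P_b^\rho\}$ is empty if $\Pi$ is empty. Otherwise it is a test of size at most $2|\Pi|+(|\mc P_b|-1)^+$. Apply \eqref{eq:count} to its translate by $-E_j$, average over $\Pi$ and $E_j$, multiply by $2\ell'$ and integrate over $v$. We obtain \eqref{eq:step} with the last term replaced by
\[
64(e/4)^{n^2}\!\int\Lambda\,d\mu_{j-1}+2n^3M^{-j}\,\ell'\!\int\E\big[2|\Pi|+(|\mc P_b|-1)^+\big]dv .
\]
The first integral is at most $e^{o(n)}\psi$. The definition of $\mc Z$ gives $\ell'\int\E|\Pi|\,dv\le e^{d_bC(u)+o(n)}$. The term involving $\mc P_b$ is zero if $\ell\ge\lambda$, and it is controlled by (b) otherwise. Since $C(u)<\gamma$, the second summand is at most
\[
e^{-jnR+d_b\gamma+o(n)}\le e^{-knC(u)}\,e^{-n[b(R-\gamma)-DR]+o(n)} .
\]
As $b\ge k+1$, inequality \eqref{eq:k} bounds this by $e^{-cn}\psi$. This proves \eqref{eq:step}.

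Apply \eqref{eq:step} for $j=B,B-1,\dots,k-D+1$, using $\mc U_b\subset\mc U_{b-1}$ between steps. With $\ell_0=8^{-(L-k)}\ell$, the level has mass at most
\[
K\int\Lambda\,\one\{\Lambda\ge\ell_0,\ \mc U_{k+1}\}\,d\mu_{k-D}+e^{-cn}\psi .
\]
Under $P_{k-D}$, the vector $X_{>k}$ is standard Gaussian and independent of $X_{\le k}$. Moreover, $\Lambda$ is at most $e^{o(n)}\one\{x_{\le k}\sim\zeta\}$ times the reference density of $V_{>k}$ given $X_{>k}$, restricted to the event $Z_{>k}\in\mc A_\zeta$. The integral is therefore at most
\[
e^{o(n)}\,\psi\;\PP\big\{Z_{>k}\in\mc A_\zeta,\ p\ge e^{-o(n)}\ell_0,\ \mc U_{k+1}\ \big|\ Z_{\le k}=\zeta\big\}.
\]
If $\ell<\lambda$, this event implies the second alternative in (c). If $\ell\ge\lambda$, it implies the first. In both cases the level has mass at most $e^{-cn}\psi$.

Summing over levels, integrating over $\zeta$ and summing over cells gives $P^\star(\mc C,\theta)\le\Pr(\mc G^c)+e^{-cn}$. The theorem follows. \hfill$\blacksquare$

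\subsection{Proof of Theorem \ref{thm:low}}
We use the regular encoding and sliding-window decoding of multi-level DF \cite{XK}, together with standard CF \cite{CEG,EK}. Error probabilities are averaged over the ensemble. Markov's inequality then gives the statement for almost all codebooks.

\textit{Decoding Part:} Suppose that a node observes $\sum_i\alpha_ig_{b,i}$ in unit Gaussian noise in each block $b$, and already knows $w^{j-1}$. In block $j+i$ it subtracts the terms with index greater than $i$ and treats those with smaller index as noise. A wrong value of $w_j$ selects independent vectors $g_{j+i,i}$. So the node decodes $w_j$ reliably from the blocks $j,\dots,j+l-1$, where $l\le m+1$, if
\begin{equation}
R<\sum_{i<l}C\Big(\frac{\alpha_i^2}{1+\sum_{i'<i}\alpha_{i'}^2}\Big)=C\Big(\sum_{i<l}\alpha_i^2\Big). \label{eq:window}
\end{equation}

\textit{DF Relay:} Let $1\le l\le m$ and $\beta=l/(m+1)$. If $R<C(\beta u)$, the relay knows $w^{b-l}$ before block $b$. It sends
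\[
\sqrt{r/(1-\beta)}\,\sum_{i\ge l}\sqrt{\beta_i}\,g_{b,i}(w^{b-i}).
\]
At the destination the squared amplitudes add up to $s+r+2\sqrt{(1-\beta)sr}$, and \eqref{eq:window} applies with the full window. The available values of $\beta$ become dense as $m$ grows, so every $R<R_{DF}$ is reached.

\textit{CF Relay:} In block $b+1$ the relay sends a Wyner--Ziv description of $Z_b$ with test channel noise variance $(1+s+u)/r$. This needs rate $C(r/(1+s))$, at which the destination can decode the relay codeword by treating $X$ as noise. After removing that codeword and combining its two observations, the destination sees the blocks $1,\dots,L-1$ at signal-to-noise ratio $s+ur/(1+s+u+r)$. Then \eqref{eq:window} gives every $R<R_{CF}$.

In both schemes the relay backs off slightly in power and rate, and falls silent if its energy is exhausted. Since $\Theta$ is finite, one value of $m$ serves all states. \hfill$\blacksquare$

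\subsection{Proof of Corollary \ref{cor:iid}}
Repeat the proof of Theorem \ref{thm:up} with $B=L=1$ and $D=0$. The codebook is the single layer $1$, and $P_0$ is standard Gaussian. In Part 1, decoding from $Z$ follows from the channel coding theorem. Lemma \ref{lem:k} holds with $k=0$: we have (I) if $H_0\le n(h_0+a)$, and (II) otherwise, by \eqref{eq:a}. Nothing else changes.

For achievability, divide the $n$ symbols into many sub-blocks, use the CF relay above, and decode jointly at the end. Only the last sub-block goes undescribed. \hfill$\blacksquare$

\section{Application Example: The Gaussian BRC}

\subsection{Common rate and composite model}
Consider the common-rate example of \cite{BP}, with all powers equal to $10$, unit noises and unit distance from the source to each destination. We take the path-loss exponent to be $2$ and place the first relay at distance $0.3$ from the source. The second relay is at distance $0.7$. In bits per channel use the rates are as follows.
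\begin{center}
\begin{tabular}{c|ccc|c|c}
Branch & $u$ & $s$ & $r$ & Better strategy & $R^\star$\\\hline
1 & 111.1 & 10 & 20.4 & DF & 2.855\\
2 & 20.4 & 10 & 111.1 & CF & 2.375
\end{tabular}
\end{center}
The scheme of \cite{BP} attains $2.375$ bits, and the cut-set upper bound given there equals $C(s+u)$ for the second branch, which is $2.487$ bits. Corollary \ref{cor:common} shows that with a random tree code no change at the relays or the destinations recovers any part of this gap.

Now let $\theta$ be random with finite support, and suppose that $R\ne R^\star(\theta)$ for every state. Take equal weights, $m$ large and then $B$ large. By the two theorems, the smallest error probability, averaged over the state, converges in probability to
\[
\Pr\big\{R>\max\{R_{DF}(\theta),R_{CF}(\theta)\}\big\}.
\]
Thus selecting between DF and CF according to the state, in the spirit of \cite{BP3}, is outage-optimal for these codes when the relay knows the state.

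\subsection{A code outside the ensemble}
The restriction on the source code is necessary, as a familiar time-sharing argument shows. For $(u,s,r)=(2,1,4)$ we have $R_{DF}=R_{CF}=C(2)$, or $0.792$ bits. The relay can deliver digital data at rate $C(r/(1+s))=C(2)$.

Let the source alternate between two Gaussian codebooks of different rates. The first has rate just below $C(2)$. The relay decodes it and forwards a bin index of rate $C(2)-C(1)$. This leaves rate $C(2)+C(1)=C(5)$ to describe the other half of the relay observations, which allows a test channel noise variance of $2/5$. The second codebook can then have any rate below $C(17/7)$.

The average is $0.841$ bits. Its input symbols have the same Gaussian distribution as those of a tree code, yet by Theorem \ref{thm:up} almost no tree code with many blocks reaches this rate.

\section{Summary and Discussions}
A source code that is oblivious to the relaying strategy lets the relay choose between DF and CF. We showed that, for random Gaussian tree codes with many blocks over the full-duplex Gaussian relay channel, this choice is already optimal. It remains so among all relays designed for the realized codebook. A strong converse holds above the larger of the two rates, for tree codes and for a single i.i.d.\ Gaussian codebook.

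We have not proved the converse for the exact ensemble of \cite{BP}, in which a codeword depends on only two consecutive messages. The proof uses the full history through the factor $M^{-j}$ in \eqref{eq:count}. This factor lets blocks that the relay describes coarsely compensate for later blocks that it describes finely. It would be of interest to remove this requirement, and to treat the private messages of \cite{BP} by the same method.

\end{document}
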